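\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\blurb}[1]{\textnormal{\\[1ex]\footnotesize #1}}

\begin{document}

\title{Reconstruction from a single view using dynamics:\\ Smooth Incompressible Case}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A density is stirred by repeated application of a known, smooth, volume-preserving map, and is radiographed after each step from one fixed direction. No finite number of these radiographs determines all smooth densities. We prove that for a $C^\infty$-generic area-preserving diffeomorphism of the disc, the infinite sequence determines every $C^{1,1}$ density. This carries the principle of Vixie and Sandine, that generic dynamics can replace viewing angles, from finite dimensions to the planar continuum.

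In dimension $n\ge3$ we treat densities in $H^r$, $r>n/2$, and maps having a saddle with a one-dimensional stable manifold. For almost every beam direction that is tangent to the unstable manifold at a point of nonzero Gaussian curvature, the radiographs determine the density along the whole stable curve, up to a constant. If that curve is dense, they determine it everywhere.
\end{abstract}

\newpage{\small\tableofcontents}\newpage

\section[Introduction \blurb{The results, and the idea behind them.}]{Introduction}

A radiograph taken from a single direction has an enormous null space. Vixie and Sandine \cite{VS} proposed to remove it by using known dynamics. They proved that for a fixed projection and generic linear dynamics, sufficiently many exposures determine the object. Their objects lie in a finite-dimensional space, and their dynamics range over all matrices. A physical object is a density field, and a flow can only move its material around. We ask whether the principle survives in that setting.

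In the plane it does. For a residual set of smooth area-preserving maps of the disc, the infinite sequence of radiographs from one direction determines every $C^{1,1}$ density (Theorem \ref{thm:generic}). No ergodicity, analyticity or parameterization of the object is assumed. In three or more dimensions we prove a criterion for a given map. One saddle with a dense stable curve suffices to determine every $H^r$ density, $r>n/2$, for almost every beam that grazes its unstable sheet at a point of nonzero Gaussian curvature (Theorem \ref{thm:graze}). We do not prove a genericity theorem in three dimensions.

Both results come from one mechanism. The dynamics presses material into a thin layer around the unstable sheet of a saddle. The profile of the density across this layer is a copy of the initial density along the stable curve, however far that curve wanders. Rays tangent to the sheet read the profile. The difficulty is that these rays also cross the rest of the container, where we know nothing about the stirred density except that it is bounded. We show that this contamination disappears on averaging over time, for almost every ray geometry and for all densities at once.

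Sections \ref{sec:problem} and \ref{sec:notation} give the problem and notation. Section \ref{sec:finite} shows that infinitely many exposures are needed. Section \ref{sec:layers} constructs the layers. We read them in dimension $n\ge3$ in Section \ref{sec:graze}, and in the plane in Section \ref{sec:plane}. Section \ref{sec:generic} proves genericity. Earlier work, examples and open questions come last.

\section[The Problem \blurb{A container, a stirring map and one beam.}]{The Problem}
\label{sec:problem}

The container is a bounded connected open set $\Omega\subset\R^n$, $n\ge2$, with smooth boundary. The dynamics is a volume-preserving $C^\infty$ diffeomorphism $F$ of $\overline\Omega$, for example the period map of a time-periodic incompressible flow. An initial density $\rho$ becomes $\rho_m=\rho\circ F^{-m}$ at time $m$. We extend it by zero outside $\overline\Omega$. Its radiograph in the direction $\theta\in S^{n-1}$ is
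\[
P_\theta\rho_m(v)=\int_\R\rho_m(v+\tau\theta)\,d\tau,\qquad v\in\theta^\perp .
\]
We call $\rho$ \emph{null} if $P_\theta\rho_m=0$ for all $m\ge0$. Two objects give the same data exactly when their difference is null, so densities are allowed to change sign. If $\rho$ is null, then $\int\rho=0$ and each $\rho_m$ is null.

\section[Notation \blurb{For reference.}]{Notation}
\label{sec:notation}

\begin{description}
\item[$z=(x,y)\equiv$] Orthogonal coordinates, with $x\in\R$ and $y\in\R^{n-1}$.
\item[$\D\equiv$] The closed unit disc.
\item[$\HH\equiv$] The complex Sobolev space $H^r(\Omega)$, for a fixed $r>n/2$.
\item[$\Phi(z)\equiv$] Evaluation at $z$, as an element of the Hilbert space $\HH^*$. Thus $\Phi(z)[\rho]=\rho(z)$. By Sobolev embedding, $\Phi$ is continuous on $\overline\Omega$.
\item[$\mathcal S_0\equiv$] The functions $g$ on $\R$ with $\hat g\in C_c^\infty(\R\setminus\{0\})$. Each has successive primitives $g^{(-1)},g^{(-2)},\dots$ in $\mathcal S_0$.
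\item[$\mathcal G\equiv$] A countable subset of $\mathcal S_0$ whose Fourier transforms are dense in $C_c^\infty(\R\setminus\{0\})$.
\item[$A\lesssim B\equiv$] $A\le CB$, with $C$ independent of the indices $k,j$ used below.
\end{description}

A \emph{saddle} is a hyperbolic periodic point $p\in\Omega$ whose stable manifold $W^s(p)$ has dimension one. Its unstable manifold $W^u(p)$ is an immersed hypersurface. A direction $\theta$ \emph{grazes} $p$ if it is tangent to $W^u(p)$ at a point of nonzero Gaussian curvature (the product of the principal curvatures).

When $n=2$, a \emph{twist circle} is a closed curve in $\Omega$ that is given by $I=0$ in smooth coordinates $(\vartheta,I)\in(\R/\mathbb Z)\times\R$ in which, for some $N\ge1$,
\begin{equation}\label{eq:twist}
F^{-N}(\vartheta,I)=\bigl(\vartheta+\omega+\tau I+O(I^2),\ I+O(I^3)\bigr),
\qquad \omega\notin\mathbb Q,\ \tau\ne0 .
\end{equation}

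\section[Finitely many radiographs are never enough \blurb{In the continuum, counting dimensions works against us.}]{Finitely many radiographs are never enough}
\label{sec:finite}

In \cite{VS} the null space vanishes after finitely many steps. Here this never happens.

\begin{thm}[Finite Exposure Theorem]\label{thm:finite}
For every $F$, $\theta$, $T$ and nonempty open $V\subset\Omega$, there is a nonzero $\rho\in C_c^\infty(V)$ with $P_\theta\rho_m=0$ for $0\le m<T$.
\end{thm}

\begin{proof}
Let $X_m$ be the pullback of the constant field $\theta$ by $F^m$. It is divergence free and has no zeros. Differential operators of order at most $l$ are the sections of a vector bundle of rank $R=\binom{l+n}{n}$. The map $B\mapsto BX_m$, on operators of order at most $l-1$, is linear over functions. Principal symbols show that it is injective on each fibre. Its image is therefore a subbundle of corank $Rn/(l+n)$.

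If $l+n>nT$, these $T$ subbundles intersect nontrivially in every fibre. Near a point of $V$ where the intersection has minimal dimension, it has a nowhere vanishing smooth section $B$. Thus $B=B_mX_m$ for each $m<T$, and the transpose is $B^t=-X_mB_m^t$. Choose a test function $f$ with $\rho=B^tf\ne0$. Then $\rho_m$ is the $\theta$-derivative of a compactly supported function, so $P_\theta\rho_m=0$.
\end{proof}

\section[Dynamics implies layers \blurb{Long curves in the object are copied into thin layers, and tangent rays see an Abel transform of the copy.}]{Dynamics implies layers}
\label{sec:layers}

Let $x=\gamma(y)$ be a smooth graph in $\Omega$ over an open ball $B\subset\R^{n-1}$. A \emph{layer} on this graph consists of times $m_k\ge0$, numbers $\Lambda_k\ge1$ with $2\Lambda_k\le\Lambda_{k+1}\le C\Lambda_k$ for $k\ge1$, and a continuous map $\zeta:\R\times B\to\Omega$, such that
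\[
F^{-m_k}\bigl(\gamma(y)+X/\Lambda_k,\ y\bigr)\longrightarrow\zeta(X,y)
\quad\text{locally uniformly on }\R\times B .
\]
We call the curve $\zeta(\R,y)$ the \emph{tape} at $y$.

\begin{lem}\label{lem:layer}
If $p$ is a saddle, every sufficiently small graph in $W^u(p)$ carries a layer whose tapes all equal $W^s(p)$. Every sufficiently small graph in a twist circle carries a layer whose tapes all equal that circle.
\end{lem}

\begin{proof}
Let $G=F^{-N}$, where $N$ is a multiple of the period for which the eigenvalue $\lambda$ of $DG(p)$ along $W^s(p)$ is at least $2$. One-dimensional linearization \cite{Sternberg} gives a smooth parameterization $\iota:\R\to W^s(p)$ with $G\iota(\sigma)=\iota(\lambda\sigma)$. Take coordinates $(\sigma,v)$ near $p$ in which $\iota(\sigma)=(\sigma,0)$ and the local unstable manifold is $\{\sigma=0\}$. In a small chart, with an adapted norm,
\[
G(\sigma,v)=(\lambda\sigma\,e(\sigma,v),\,v'),\qquad
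|\log e|\le C|v|,\qquad |v'|\le\varrho|v|,\quad\varrho<1 .
\]
While the orbit $(\sigma_i,v_i)$ of $(\lambda^{-k}S,v)$ stays in the chart,
\[
\sigma_i=\lambda^{i-k}S\prod_{l<i}e(\sigma_l,v_l),
\]
and the product lies between positive constants. For small $|S|$ the orbit therefore stays for $k$ steps. For fixed $l$ we have $\sigma_l\to0$ as $k\to\infty$. Also $|\log e(\sigma_l,v_l)|\le C\varrho^l$. So the product with $i=k$ converges uniformly to a continuous $\Pi(v)>0$, and
\[
G^k(\lambda^{-k}S,v)\to\iota(\Pi(v)S).
\]
Writing $G^k=G^i\circ G^{k-i}$ extends this uniform convergence to any bounded set of $S$. Finally, some $G^l$ takes the graph into the local unstable manifold, with
\[
G^l(\gamma(y)+\epsilon,y)=(\epsilon a(y)+O(\epsilon^2),\,v(y)+O(\epsilon)),\qquad a(y)\neq0 .
\]
Take $m_k=N(k+l)$ and $\Lambda_k=\lambda^k$.

For a twist circle, the point $(\gamma(y)+X/l,y)$ has coordinates $\vartheta(y)+O(l^{-1})$ and $a(y)X/l+O(l^{-2})$, with $a(y)\ne0$. By \eqref{eq:twist}, $l$ iterations change $I$ by $O(l^{-2})$ and bring the angle to $\vartheta(y)+l\omega+\tau a(y)X+O(l^{-1})$. Since $\omega$ is irrational, there are integers $l_k\in[4^k,2\cdot4^k]$ with $l_k\omega\to0$ modulo $1$. Take $m_k=Nl_k$ and $\Lambda_k=l_k$.
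\end{proof}

Fix a layer. Put $u_k=\Phi\circ F^{-m_k}$, extended by zero, and $U=\Phi\circ\zeta$. These $\HH^*$-valued functions are uniformly bounded. Working with them treats all densities at once, so our exceptional sets will not depend on $\rho$.

We probe the layer along surfaces tangent to the graph. For $s=(t,\kappa)\in B\times\R$ let
\begin{align*}
\varphi(z;s)&=x-\gamma(t)-\nabla\gamma(t)\cdot(y-t)-\kappa|y-t|^2,\\
Q_s(Y)&=\tfrac12Y\cdot\gamma''(t)Y-\kappa|Y|^2 .
\end{align*}
We always keep $s$ in a compact set on which the quadratic form $Q_s$ is nondegenerate. For $g\in\mathcal S_0$ define
\[
E_k(s)=\Lambda_k^{(n+1)/2}\int u_k(z)\,g(\Lambda_k\varphi(z;s))\,dz\ \in\HH^* .
\]
Take a standard smooth dyadic partition of unity $1=\sum_{j\ge0}\beta_j$ on $\R^{n-1}$. For $j\ge1$ it has $\beta_j(Y)=\beta(2^{-j}Y)$, with $\beta$ supported in $\frac12\le|Y|\le2$. Inserting the factor $\beta_j(\Lambda_k^{1/2}(y-t))$ in the integral defines $E_{k,j}$, and $E_k=\sum_jE_{k,j}$. When discussing one piece we write
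\[
\Lambda=\Lambda_k,\qquad w=2^j\Lambda^{-1/2},\qquad \mu=\Lambda w^2=4^j .
\]
Thus $w$ measures distance from the point of tangency. As $\Omega$ is bounded, only pieces with $w\lesssim1$ occur. There are $O(k)$ of them for each $k$.

\begin{lem}\label{lem:abel}
For fixed $j$, $E_{k,j}$ converges uniformly in $s$ to a limit $E_{\infty,j}$. The series $E_\infty=\sum_jE_{\infty,j}$ converges uniformly to a continuous function. If, for a given $s$ and $\rho\in\HH$, we have $E_\infty(s)[\rho]=0$ for all $g\in\mathcal G$, then $\rho$ is constant on the tape at $t$.
\end{lem}

\begin{proof}
Substitute $y=t+\Lambda^{-1/2}Y$ and $x=\gamma(y)+X/\Lambda$. For bounded $Y$ we have $\Lambda\varphi=X+Q_s(Y)+O(\Lambda^{-1/2})$. The definition of a layer and the decay of $g$ give uniform convergence to
\[
E_{\infty,j}(s)=\int U(X,t)g_j(X)\,dX,\qquad
g_j(X)=\int g(X+Q_s(Y))\beta_j(Y)\,dY .
\]
For $j\ge1$, $|\nabla Q_s|$ is comparable to $2^j$ on the support of $\beta_j$. Each integration by parts in $Y$ replaces $g$ by its primitive and gains a factor $4^{-j}$. Hence $\|g_j\|_{L^1}\lesssim2^{-j}$, which proves the second assertion.

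By Fresnel's integral, the Fourier transform of $\sum_jg_j$ is
\[
c_\pm(s)\,|\xi|^{-(n-1)/2}\,\hat g(\xi)\quad\text{for }\pm\xi>0,
\]
with $c_\pm(s)\ne0$. Under the last hypothesis, the Fourier transform of $X\mapsto\rho(\zeta(X,t))$ is therefore supported at the origin. This function is bounded, so it is constant.
\end{proof}

The lemma does not say that $E_k\to E_\infty$. The pieces with large $j$ are the contamination. We control them in the next two sections, using only the boundedness of $u_k$.

\section[Grazing is (almost always) enough \blurb{In three or more dimensions, one point of tangency reveals a whole stable curve.}]{Grazing is (almost always) enough}
\label{sec:graze}

\begin{thm}[Grazing Theorem]\label{thm:graze}
Let $n\ge3$ and $r>n/2$, and let $F$ be any smooth volume-preserving diffeomorphism of $\overline\Omega$. For almost every $\theta$, the following hold for every saddle $p$ that $\theta$ grazes.
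\begin{enumerate}
\item Every null density in $H^r(\Omega)$ is constant on the closure of $W^s(p)$.
\item If $\bigcup_iW^s(F^ip)$ is dense in $\Omega$, the only null density in $H^r(\Omega)$ is $0$.
\end{enumerate}
\end{thm}

The directions grazing $p$ form an open set, because the Gauss map is open where the Gaussian curvature is nonzero. This set is empty only when that curvature vanishes on all of $W^u(p)$.

\begin{proof}
There are countably many saddles. The points of nonzero Gaussian curvature on their unstable manifolds are covered by countably many graphs, each in its own coordinates, that carry layers and have $\nabla\gamma$ a diffeomorphism. It is enough to treat one graph.

Set $\kappa=0$ and use $\eta=\nabla\gamma(t)$ as the parameter. Then
\[
\varphi=x-\eta\cdot y-d(\eta),\qquad\nabla_\eta\varphi=-(y-t),
\]
for a smooth function $d$. Fix $g\in\mathcal S_0$ and $a\in C_c^\infty(\nabla\gamma(B))$.

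\medskip\noindent\emph{Step 1: one piece.}
Call $b(y,\eta)$ a symbol if it is smooth, is supported where $\eta\in\operatorname{supp}a$ and $w/2\le|y-t|\le2w$, and satisfies $|\partial_\eta^\nu b|\lesssim w^{-|\nu|}$ for each $\nu$. Put
\begin{equation}\label{eq:I}
I[g,b]=\Lambda^{(n+1)/2}\int u_k\,g(\Lambda\varphi)\,b\,dz .
\end{equation}
For $j\ge1$, $aE_{k,j}$ has this form. We claim that
\begin{equation}\label{eq:three}
\|I[g,b]\|_{L^2(d\eta)}\lesssim\mu^{1/2}.
\end{equation}

Use a partition of unity in $\eta$ with $O(w^{1-n})$ boundedly overlapping cubes of side $w$. On each cube expand the localized symbol in a Fourier series in $\eta$. The coefficients are functions of $y$ whose sup norms have bounded sum. So on one cube we may suppose that $b=b(y)$ is bounded and supported in $|y-t_0|\lesssim w$. Here $t_0$ corresponds to some $\eta_0$, and $\eta,\eta_0$ lie in the cube and in $\operatorname{supp}a$.

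Taylor's formula gives $\varphi(z;\eta)-\varphi(z;\eta_0)=O(w^2)$ for these $y$ and $\eta$. Let $v$ be the restriction of $u_kb$ to $|\varphi(z;\eta_0)|\le Cw^2$, with $C$ large. On the remainder $|\Lambda\varphi|\ge\mu$. Its contribution to $I$ is pointwise at most a constant times
\[
\mu^{(n-1)/2}\int_{|X|\ge\mu}|g|\lesssim1,
\]
which is harmless. For $v$ we have $\|v\|_{L^2}^2\lesssim w^{n+1}$ and
\[
\int v\,g(\Lambda\varphi)\,dz=\frac1{2\pi\Lambda}\int\hat g(\tau/\Lambda)\,e^{-i\tau d(\eta)}\,\hat v(-\tau,\tau\eta)\,d\tau .
\]
Only $|\tau|$ comparable to $\Lambda$ occurs. Apply Cauchy--Schwarz in $\tau$, integrate in $\eta$, and use Plancherel's theorem. The squared $L^2(d\eta)$ norm of this integral is $\lesssim\Lambda^{-n}\|v\|^2_{L^2}$. Each cube therefore contributes $O(\Lambda w^{n+1})$ to $\|I\|^2$. The total is $O(\Lambda w^2)$, which is \eqref{eq:three}.

\medskip\noindent\emph{Step 2: summing the pieces.}
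The identity
\[
g(\Lambda\varphi)=-\frac{y-t}{\Lambda|y-t|^2}\cdot\nabla_\eta\bigl[g^{(-1)}(\Lambda\varphi)\bigr]
\]
gives $aE_{k,j}=M_{k,j}+R_{k,j}$ for $j\ge1$, where
\[
M_{k,j}=(\Lambda w)^{-1}\operatorname{div}_\eta I[g^{(-1)},b_1],\qquad
R_{k,j}=\mu^{-1}I[g^{(-1)},b_2],
\]
with $b_1$ a vector of symbols and $b_2$ a symbol. By \eqref{eq:three},
\[
\|R_{k,j}\|_{L^2}\lesssim2^{-j},\qquad
\|M_{k,j}\|_{L^2}\lesssim\Lambda^{1/2}w,\qquad
\|M_{k,j}\|_{H^{-1}}\lesssim\Lambda^{-1/2}.
\]
Interpolation gives $\|M_{k,j}\|_{H^{-1/2}}\lesssim w^{1/2}$. This is summable over dyadic $w\lesssim1$, and $E_{k,0}$ is uniformly bounded. Hence $aE_k$ is bounded in $H^{-1/2}(\R^{n-1};\HH^*)$. Moreover,
\[
\Bigl\|\sum_{j>J}aE_{k,j}\Bigr\|_{H^{-1}}\lesssim k\Lambda_k^{-1/2}+2^{-J}.
\]
With Lemma \ref{lem:abel}, this shows that $aE_k\to aE_\infty$ in $H^{-1}$, and therefore weakly in $H^{-1/2}$.

\medskip\noindent\emph{Step 3: one direction.}
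For $(e,c)\in S^{n-2}\times\R$ let $\mathcal Rf(e,c)$ be the integral of $f$ over the hyperplane $\eta\cdot e=c$. The Fourier slice theorem gives
\[
\|\mathcal Rf\|_{L^2}^2=C\int_{\R^{n-1}}|\hat f(\xi)|^2|\xi|^{2-n}\,d\xi .
\]
For $f$ supported in a fixed compact set, this is $\lesssim\|f\|^2_{H^{-1/2}}$. Indeed, the support condition bounds $\hat f$ on $|\xi|\le1$, and $|\xi|^{2-n}\le|\xi|^{-1}$ elsewhere because $n\ge3$. Thus $\mathcal R(aE_k)\to\mathcal R(aE_\infty)$ weakly in $L^2$.

Let $\theta=(c,e)/\sqrt{1+c^2}$. This parameterizes the sphere minus two points. Let $W_\theta\subset\HH^*$ be the annihilator of the null densities for $\theta$. The equation $\eta\cdot e=c$ says exactly that $\theta$ is tangent to the graph at $t$. When it holds, $\varphi$ is constant along each ray, so $E_k(\eta)\in W_\theta$. Consequently $\mathcal R(aE_k)(e,c)\in W_\theta$.

The $L^2$ functions that take values in $W_\theta$ almost everywhere form a closed linear subspace, which is therefore weakly closed. So for almost every $\theta$, every null $\rho$ satisfies
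\[
\int_{\eta\cdot e=c}a(\eta)E_\infty(\eta)[\rho]=0 .
\]
Let $g$ run through $\mathcal G$, and let $a$ run through nonnegative bump functions on a countable base of balls. By continuity, $E_\infty(\eta)[\rho]=0$ at every point of tangency. Lemmas \ref{lem:layer} and \ref{lem:abel} now give the first assertion.

For the second, apply the first to each $\rho_i$. Then $\rho$ is constant on each of the finitely many curves $W^s(F^{-i}p)$. Being continuous, it takes finitely many values on the connected set $\Omega$. So it is constant, and $\int\rho=0$ makes it zero.
\end{proof}

\section[In the plane, slightly bent rays are enough \blurb{Our bound on the contamination now grows with time, but slowly enough to be averaged away.}]{In the plane, slightly bent rays are enough}
\label{sec:plane}

When $n=2$ the hyperplanes of Step 3 are points, and $\mathcal R$ does not smooth. We use the curvature $\kappa$ of the rays as a second parameter instead. In the next section we straighten the rays again by a small change of the dynamics.

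\begin{lem}\label{lem:plane}
Let $n=2$. Consider a layer with $\gamma'(t_0)=0$ and $\gamma''(t_0)\ne0$, and an open interval $V$ containing $\gamma(t_0)$. For almost every $(\alpha,\kappa)$ near $(0,0)$ the following holds. If $\rho\in\HH$ satisfies
\begin{equation}\label{eq:bent}
\int\rho_m(z)\,f(x-\alpha y-\kappa y^2)\,dz=0
\end{equation}
for all $m\ge0$ and all bounded Borel $f$ vanishing outside $V$, then $\rho$ is constant on a tape of the layer.
\end{lem}

\begin{proof}
We have $\varphi=x-\alpha y-\kappa y^2-d(s)$, with $\alpha=\gamma'(t)-2\kappa t$ and $d(t_0,0)=\gamma(t_0)$. The map $s\mapsto(\alpha,\kappa)$ is a diffeomorphism near $(t_0,0)$. Fix a cutoff $a(s)$ with small support, equal to $1$ near that point. On its support $q=\gamma''(t)-2\kappa$ does not vanish, and
\[
\varphi_t=-q\,(y-t),\qquad\varphi_\kappa=-(y-t)^2 .
\]
Now call $b(y,s)$ a symbol if it is smooth, is supported where $s\in\operatorname{supp}a$ and $w/2\le|y-t|\le2w$, and satisfies $|\partial_t^i\partial_\kappa^lb|\lesssim w^{-i}$ for all $i,l$. Multiplication or division by $\varphi_t/w$ or $\varphi_\kappa/w^2$ preserves symbols. Define $I[g,b]$ by \eqref{eq:I}. Norms below are in $L^2(ds;\HH^*)$.

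\medskip\noindent\emph{Step 1: one piece.}
We claim that
\begin{equation}\label{eq:two}
\|I[g,b]\|\lesssim1 .
\end{equation}
Write $\tilde\varphi,\tilde b$ for the values at a second point $\tilde z=(\tilde x,\tilde y)$. Since $u_k$ is bounded,
\[
\|I\|^2\lesssim\Lambda^3\iint\Bigl|\int g(\Lambda\varphi)\,b\;\overline{g(\Lambda\tilde\varphi)\,\tilde b}\,ds\Bigr|\,dz\,d\tilde z .
\]
The vector field $Z=\partial_\kappa-q^{-1}(y-t)\partial_t$ satisfies
\[
Z\varphi=0,\qquad Z\tilde\varphi=(\tilde y-t)(y-\tilde y).
\]
Its transpose preserves the symbol bounds, because its $\partial_t$ coefficient has the factor $y-t$. Integrate by parts twice along $Z$ whenever $\Lambda w|y-\tilde y|\ge1$. In all cases the inner integral is at most a constant times
\[
(1+\Lambda w|y-\tilde y|)^{-2}\int_{\operatorname{supp}a}|g(\Lambda\varphi)|\,
\bigl(|g|+|g^{(-2)}|\bigr)(\Lambda\tilde\varphi)\,\mathbf 1_{|y-t|\le2w}\,ds .
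\]
Integration in $x$ and $\tilde x$ gives $O(\Lambda^{-2})$. Integration in $\tilde y$ then gives $O((\Lambda w)^{-1})$, and in $y$ gives $O(w)$. This proves \eqref{eq:two}.

\medskip\noindent\emph{Step 2: almost orthogonality.}
Put $A=\Lambda w$. Differentiation gives
\begin{align*}
A^{-1}\partial_tI[g,b]&=I[g',b\varphi_t/w]+\mu^{-1}I[g,w\partial_tb],\\
\mu^{-1}\partial_\kappa I[g,b]&=I[g',b\varphi_\kappa/w^2]+\mu^{-1}I[g,\partial_\kappa b].
\end{align*}
For $j\ge1$ write $aE_{k,j}=I[g,b]$, and set
\[
S_{k,j}=I\Bigl[g^{(-2)},\frac{w^3b}{\varphi_t\varphi_\kappa}\Bigr],\qquad
M_{k,j}=(A\mu)^{-1}\partial_t\partial_\kappa S_{k,j}.
\]
The two differentiation rules and \eqref{eq:two} yield
\begin{equation}\label{eq:rem}
\|aE_{k,j}-M_{k,j}\|\lesssim4^{-j},\qquad
\|\partial_t^i\partial_\kappa^lS_{k,j}\|\lesssim A^i\mu^l\quad(i,l\le2).
\end{equation}
In the inner product of two such terms, move both $t$-derivatives to the factor with smaller $A$. Move both $\kappa$-derivatives to the factor with smaller $\mu$. This gives
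\[
|\langle M_{k,j},M_{k',j'}\rangle|\lesssim
\min\Bigl(\frac A{A'},\frac{A'}A\Bigr)\,4^{-|j-j'|}.
\]
For fixed $j'$, the numbers $A'=2^{j'}\Lambda_{k'}^{1/2}$ grow by a factor of at least $\sqrt2$ with each step in $k'$. So the right side has bounded sum over $(k',j')$. Schur's test gives, for any finite array of scalars,
\begin{equation}\label{eq:orth}
\Bigl\|\sum c_{k,j}M_{k,j}\Bigr\|^2\lesssim\sum|c_{k,j}|^2 .
\end{equation}

\medskip\noindent\emph{Step 3: averaging in time.}
Let $H_K=\sum_{k\le K}1/k$ and $\bar E_K=H_K^{-1}\sum_{k\le K}E_k/k$. There are $O(k)$ pieces at step $k$, so \eqref{eq:orth} gives, for every $J\ge0$,
\[
\Bigl\|\frac1{H_K}\sum_{k\le K}\frac1k\sum_{j>J}M_{k,j}\Bigr\|^2
\lesssim\frac1{H_K^2}\sum_{k\le K}\frac k{k^2}=\frac1{H_K}\longrightarrow0 .
\]
By \eqref{eq:rem} and Lemma \ref{lem:abel},
\[
\limsup_{K\to\infty}\Bigl\|a\bar E_K-a\sum_{j\le J}E_{\infty,j}\Bigr\|\lesssim4^{-J}.
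\]
Hence $a\bar E_K\to aE_\infty$ in norm, and a subsequence converges almost everywhere.

Let $W_s\subset\HH^*$ be the annihilator of the densities satisfying \eqref{eq:bent}. The number $d(s)$ stays in a compact subset of $V$, and $g$ decays rapidly. So the distance from $E_k(s)$ to $W_s$ tends to zero, and the same holds for $\bar E_K(s)$. Thus $E_\infty(s)\in W_s$ for almost every $s$ near $(t_0,0)$, simultaneously for all $g\in\mathcal G$. Lemma \ref{lem:abel} finishes the proof.
\end{proof}

\section[Observable dynamics of the disc are generic \blurb{A generic map has enough tapes to pin down every $C^{1,1}$ density.}]{Observable dynamics of the disc are generic}
\label{sec:generic}

Let $\mathfrak D$ be the Baire space of orientation- and area-preserving $C^\infty$ diffeomorphisms of $\D$, with the $C^\infty$ topology. Generic means belonging to a residual set.

\begin{thm}[Generic Single View Theorem]\label{thm:generic}
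Fix a direction $\theta$. For generic $F\in\mathfrak D$, every $\rho\in C^{1,1}(\D)$ is determined by the radiographs $P_\theta(\rho\circ F^{-m})$, $m=0,1,2,\dots$.
\end{thm}

We take $\theta=(0,1)$. The proof uses three known properties of a generic $F\in\mathfrak D$.
\begin{enumerate}
\item[(a)] Periodic points are dense.
\item[(b)] Each interior periodic point is either a saddle or is surrounded by arbitrarily small twist circles.
\item[(c)] The stable and unstable curves of each interior saddle have infinite length.
\end{enumerate}
Property (a) is Theorem 1.1 of Pirnapasov and Prasad \cite{PP}. It rests on the smooth closing lemma \cite{AI,CPZ,EH}.

For (b), a generic interior periodic point is hyperbolic, or is elliptic with irrational rotation and nonzero first Birkhoff coefficient \cite{Robinson}. Around such an elliptic point the smooth KAM theorem \cite{Lazutkin,Poschel} provides arbitrarily small annuli with the following property. In smooth coordinates, the return map equals $(\vartheta+\omega(I),I)$ for $I$ in a Cantor set, on which $\omega$ is irrational and $\omega'\ne0$. At points of the Cantor set the two maps agree to infinite order. This gives \eqref{eq:twist}.

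For (c) we use the conservative Kupka--Smale theorem \cite{Robinson}: generically, stable and unstable curves meet transversely in the interior. Its perturbations are local, so it also covers the interior branches of hyperbolic boundary points. Generically all boundary periodic points are hyperbolic, since small perturbations of the boundary circle map extend to $\mathfrak D$ by Hamiltonian flows. An unstable branch of finite length would end at a periodic point. That point cannot be elliptic, since invariant circles would separate it from the saddle. The branch would then lie in a stable curve, contrary to transversality. Stable branches are treated in the same way.

We also need to straighten rays.

\begin{lem}\label{lem:straight}
Let $\chi\in C_c^\infty(-1,1)$ and $h=x-\chi(x)(\alpha y+\kappa y^2)$. For small $(\alpha,\kappa)$ there is $\psi\in\mathfrak D$ that takes the level curves of $h$ to the vertical chords. Moreover $\psi\to\mathrm{id}$ as $(\alpha,\kappa)\to0$.
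\end{lem}

\begin{proof}
The level curves of $h$ are vertical chords near $(\pm1,0)$. Elsewhere they are nearly vertical arcs transverse to the boundary. Let $\tau(z)$ be the time that the field $(-h_y,h_x)$ takes to reach $z$ from the lower end of its level curve. Let $L(c)$ be the total time along $\{h=c\}$. Since $dh\wedge d\tau=dx\wedge dy$, we have $\int_{-1}^1L=\pi$. Define $\Xi$ and $\psi$ by
\[
\int_{-1}^{\Xi(c)}2\sqrt{1-x^2}\,dx=\int_{-1}^cL,\qquad
\psi=\Bigl(\Xi(h),\ \frac{\tau}{\Xi'(h)}-\sqrt{1-\Xi(h)^2}\Bigr).
\]
Then $\psi$ preserves area and maps each level curve onto a vertical chord. It is the identity on fixed neighbourhoods of $(\pm1,0)$. It depends smoothly on $(z,\alpha,\kappa)$, and is the identity when $\alpha=\kappa=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:generic}]
For $M\in\mathbb N$, let $\mathcal K_M$ be the set of real $\rho$ with $\|\rho\|_\infty=1$ and $\|\rho\|_{C^{1,1}}\le M$. This set is compact in $C(\D)$, and being null is a closed condition on the pair $(F,\rho)$. So the set $\mathfrak O_M$ of maps with no null density in $\mathcal K_M$ is open. It suffices to show that each $\mathfrak O_M$ is dense.

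Start with $F$ satisfying (a)--(c). List as $\Gamma_1,\Gamma_2,\dots$ the unstable curves of all saddles, together with a sequence of twist circles shrinking to each interior elliptic point. Let $\Sigma_i$ be the tape that Lemma \ref{lem:layer} associates with $\Gamma_i$.

\medskip\noindent\emph{Step 1: tangencies.}
The tangent angle of $\Gamma_i$ ranges over an interval of length at least $\pi$. Otherwise some linear function would increase along $\Gamma_i$ at a rate bounded below. This is impossible on a closed curve, or on a bounded curve of infinite length. By Sard's theorem, almost every direction is then tangent to $\Gamma_i$ at a point of nonzero curvature. After conjugating $F$ by an arbitrarily small rotation, we may assume that each $\Gamma_i$ has such a point $z_i$ with vertical tangent.

\medskip\noindent\emph{Step 2: perturbation.}
Fix $l$, and choose $\chi$ equal to $1$ near the abscissae of $z_1,\dots,z_l$. Choose $(\alpha,\kappa)$ outside the exceptional sets of Lemma \ref{lem:plane} for these $l$ layers, with $\HH=H^2$ and small intervals $V$. Let $\psi_l$ be the map of Lemma \ref{lem:straight}. We take the parameters so small that $\psi_l\to\mathrm{id}$ as $l\to\infty$. Then $F_l=\psi_lF\psi_l^{-1}\to F$.

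Suppose that $\rho\in C^{1,1}$ is null for $F_l$. Changing variables gives
\[
\int(\rho\circ\psi_l\circ F^{-m})\,f(h)\,dz=0
\]
for all $m\ge0$ and all bounded Borel $f$. If $f$ vanishes outside one of the intervals $V$ and the parameters are small, then $f(h)=f(x-\alpha y-\kappa y^2)$ on $\D$. By Lemma \ref{lem:plane}, $\rho\circ\psi_l$ is constant on each of $\Sigma_1,\dots,\Sigma_l$.

\medskip\noindent\emph{Step 3: the limit.}
Suppose that infinitely many $F_l$ have a null density in $\mathcal K_M$. A subsequence of these densities converges uniformly to some $\rho\in\mathcal K_M$. This limit is constant on every $\Sigma_i$. It has integral zero and sup norm one, so it is not constant on $\D$.

Sard's theorem holds for $C^{1,1}$ functions of two variables \cite{Bates}. The critical values of $\rho$ therefore form a compact set of measure zero. So the points at which $\rho$ takes a regular value form a nonempty open set. By (a), it contains an interior periodic point $p$ of $F$.

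If $p$ is a saddle, then $W^s(p)$ lies in a compact regular level set of $\rho$. That set has finite length, contrary to (c). If $p$ is elliptic, then $\rho$ is constant on each of a sequence of closed curves shrinking to $p$. It has a critical point inside each of them, so $\nabla\rho(p)=0$. This also contradicts the choice of $p$.

Hence $F_l\in\mathfrak O_M$ for all large $l$, and $\mathfrak O_M$ is dense.
\end{proof}

\noindent{\bf Remark:} Let $F$ be as in Theorem \ref{thm:generic}. By compactness, for each $M$ and $\epsilon>0$ there are $T$ and $\delta>0$ such that
\[
\|\rho\|_{C^{1,1}}\le M,\quad\max_{m<T}\|P_\theta\rho_m\|_{L^1}\le\delta
\quad\Longrightarrow\quad\|\rho\|_\infty\le\epsilon .
\]
Under a smoothness bound, then, finitely many sufficiently accurate radiographs give any prescribed accuracy.

\section[Relation to Known Results \blurb{What was known, and what we have borrowed.}]{Relation to Known Results}

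The question, including the choice to fix the projection and vary the dynamics, is that of \cite{VS}. The nonlinear conjectures there concern a point of a finite-dimensional manifold, and we do not address them. The embedding theorems of Takens \cite{Takens} and Aeyels \cite{Aeyels} also recover a point. So does the theorem of Navarrete and Viswanath \cite{NV}, in which the observation function is fixed. The measure-theoretic version in \cite{BOMY} uses the joint distribution of the delayed observations. Radiographs supply only the separate marginals, since they do not track particles between exposures.

Recovery from these marginals is called ensemble observability. Zeng, Waldherr, Ebenbauer and Allg\"ower \cite{Zeng} studied it for linear systems, where it becomes tomography along flat sets. Smith, Solmon and Wagner \cite{SSW} showed that any infinite set of directions determines a compactly supported density, and that no finite set does. This settles rigid rotations of the disc.

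For curved rays, the closest uniqueness result we know is the generic injectivity theorem of Frigyik, Stefanov and Uhlmann \cite{FSU}. It uses a continuous family of curves in which every covector is conormal to a curve without conjugate points. Hahn and Quinto \cite{HQ} analyze visible singularities for moving objects, again with a continuous family of views. We have only countably many foliations and assume no such covering condition. Recent motion-enabled tomography \cite{BOY} uses a parametric model of Gaussian particles.

Several ingredients are classical. The counting in Theorem \ref{thm:finite} is the usual proof of Ore's common multiple property. In the plane, related nondensity results go back to Vitushkin and Henkin \cite{VH}. The saddle case of Lemma \ref{lem:layer} is a form of the inclination lemma. Reading a stratified medium along tangent rays is Abel inversion, as in limb sounding. Estimates \eqref{eq:three}, \eqref{eq:two} and \eqref{eq:orth} adapt standard methods for Radon transforms and almost orthogonal sums \cite{Stein}. The last step of Theorem \ref{thm:generic} follows the familiar argument that generic systems have no smooth first integrals. To our knowledge, the recovery of tapes with no assumption on the dynamics along the rest of the ray is new, as are Theorems \ref{thm:graze} and \ref{thm:generic}.

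\section[Examples \blurb{A class of chaotic maps to which the criterion applies, and two exceptions.}]{Examples}

\noindent{\bf Chaos that forms sheets.} Let $n=3$, and let $F$ be ergodic with two positive Lyapunov exponents and one negative. By Katok's closing lemma \cite{Katok}, in the form used in \cite{RRTU}, there is a saddle $p$ such that the unstable manifold of almost every $z$ meets $\bigcup_iW^s(F^ip)$. The backward orbit of an intersection point stays in this union. It is also asymptotic to the dense backward orbit of $z$. So the union is dense. By Theorem \ref{thm:graze}, almost every direction grazing $p$ determines every $H^2$ density.

\medskip\noindent{\bf Periodic motion.} If $F^T$ is the identity, Theorem \ref{thm:finite} gives nonzero smooth null densities. So Theorem \ref{thm:generic} cannot hold for every map.

\medskip\noindent{\bf Mirror symmetry.} Suppose that $\Omega$ and $F$ are symmetric under reflection in $\theta^\perp$. Then every odd density is null. If $\theta$ grazes a saddle off the mirror plane, the first assertion of Theorem \ref{thm:graze} fails for this $\theta$. So an exceptional set of directions is necessary.

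\section[Summary and Discussion \blurb{What has been proved, and what remains.}]{Summary and Discussion}

For generic smooth incompressible stirring of the disc, one view and unlimited time determine every $C^{1,1}$ density. In higher dimensions, almost every grazing view determines an $H^r$ density, $r>n/2$, up to a constant on the closure of a stable curve. These are uniqueness theorems for exactly known dynamics. The layers become very thin, and we make no claim about practical conditioning.

Some questions remain.
\begin{itemize}
\item Does Theorem \ref{thm:generic} hold in three dimensions? Our proof uses the smooth closing lemma for surfaces, and the fact that long bounded planar curves must turn through every direction.
\item How smooth must the density be? We use $r>n/2$ to treat all densities at once, and $C^{1,1}$ for Sard's theorem.
\item How do $T$ and $\delta$ in the remark of Section \ref{sec:generic} depend on $\epsilon$? How much of a tape can a detector of finite resolution read?
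\item What happens for compressible flows? Jacobians then multiply the functions $u_k$, which need not stay bounded.
\end{itemize}

\end{document}
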